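# When the CRPS of a Generalized Beta-Prime Distribution Has a Closed Form: The Full Family and the Special Cases with One Algebraic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous Ranked Probability Score of a generalized Beta-prime distribution with shape parameters $\alpha,\beta,p$ consists of incomplete Beta functions and one term that does not depend on the observation. We prove that this term satisfies no algebraic partial differential equation in the shape parameters. Hence the score is not a finite composition of algebraic functions, analytic functions of two variables, incomplete Beta functions and confluent hypergeometric functions. We then treat every special case defined by one irreducible polynomial equation in the shape parameters, over the whole range $\beta p>1/2$ where the score is finite. There the term can be built from algebraic functions and analytic functions of one variable if and only if the equation sets one of $\alpha$, $\beta$, $1/p$, $\alpha+1/p$, $\beta-1/p$, $2(\alpha+\beta)$ equal to a positive integer. When the mean is finite, both results also hold for the Gini index.

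## 1. Introduction

A probabilistic model is usually judged, and often fitted, by averaging a proper scoring rule over many observations. A standard choice for a real outcome $y$ and a predictive distribution function $F$ is the Continuous Ranked Probability Score (CRPS, [5]),
$$CRPS(F|y)=\int_{\mathbb R}\big(F(x)-\mathbf 1\{x\ge y\}\big)^2\,dx. \tag{1}$$
Explicit formulas for this integral are valuable, and many are collected in [9, 17]. Such collections do not say whether a missing formula is undiscovered or does not exist.

We take up this question for the generalized Beta-prime distribution, or GB2, with density
$$\frac{p}{qB(\alpha,\beta)}\,\frac{(x/q)^{\alpha p-1}}{(1+(x/q)^p)^{\alpha+\beta}},\qquad x>0. \tag{2}$$
It is a standard model for incomes [10, 13]. LeDuc [12] recently computed its CRPS when the mean is finite. The result contains the series
$${}_3F_2(\alpha+\beta,\,1,\,2\alpha+1/p;\ \alpha+1,\,2\alpha+2\beta;\ 1).$$
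That paper reduces the series to Gamma functions for the Singh-Maddala ($\alpha=1$) and Dagum ($\beta=1$) distributions and leaves other special cases to future work. Series of the same kind appear in McDonald's 1984 formula for the Gini index [13], which has prompted a dedicated algorithm [6].

In this work we show that the score of the full family cannot be written with incomplete Beta functions, even together with arbitrary analytic functions of two variables (Proposition 2.1). We then classify the special cases given by one irreducible polynomial constraint on $\alpha,\beta,p$ (Proposition 3.1). The term containing the series reduces to algebraic functions and functions of one variable exactly when the constraint makes one of
$$\alpha,\qquad \beta,\qquad 1/p,\qquad \alpha+1/p,\qquad \beta-1/p,\qquad 2(\alpha+\beta)$$
a fixed positive integer. In these cases the Gamma and digamma functions suffice.

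The evaluations in these six families are instances of classical identities for the probability that one Beta variable exceeds another (see Cook [2]). Our contribution is that there are no others. Many evaluations of ${}_3F_2(1)$ are catalogued in [14], and Wimp [19] and Ebisu and Iwasaki [4] showed that the unrestricted series is not a product of Gamma functions. That result does not decide our subfamilies or exclude more general formulas.

The use of differential equations to exclude compositions goes back to Ostrowski [15]. Difference equations have been used to exclude differential equations since Hölder [8], and there is now a Galois theory for this purpose [1, 7]. It requires the shift to act on the domain, which fails on a general algebraic surface. We instead adapt the principle behind Ramis's density theorem, that Stokes maps and exponential tori preserve algebraic relations ([16], Chapter 8). The version we need is proved directly.

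## 2. The CRPS of the Full Generalized Beta-Prime Family

Write $s=1/p$. Since $1-F(x)$ is of order $x^{-\beta p}$, the score is finite exactly on
$$\Omega=\{(\alpha,\beta,s):\ \alpha>0,\ s>0,\ 2\beta>s\}.$$
For $y\ge0$, Eq. (1) equals $\int_0^\infty(1-F)^2+\int_0^y(2F-1)$. Integrating by parts in each term gives
$$CRPS(F|y)=qK+y\left(\frac{2B(w;\alpha,\beta)}{B(\alpha,\beta)}-1\right)-\frac{2qB(w;\alpha+s,\beta-s)}{B(\alpha,\beta)}, \tag{3}$$
where $w=y^p/(q^p+y^p)$, $B(x;\cdot,\cdot)$ is the incomplete Beta function, and
$$K(\alpha,\beta,s)=\frac{2}{B(\alpha,\beta)^2}\int_0^1x^{\alpha+s-1}(1-x)^{\beta-s-1}B(1-x;\beta,\alpha)\,dx. \tag{4}$$
For $y<0$ the score is $qK-y$. The question is therefore about $K$, which by Eq. (4) is holomorphic on a complex neighborhood of $\Omega$.

Throughout, a *composition* is finite, and each function in it is analytic at the points where it is evaluated. Arithmetic operations count as algebraic functions.

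**Proposition 2.1.** *The function $K$ and all its partial derivatives are algebraically independent over $\mathbb C(\alpha,\beta,s)$. Consequently, on no nonempty open set is $K$, the Gini index, or the score as a function of $(\alpha,\beta,p,q,y)$ a composition of algebraic functions, analytic functions of at most two variables, the incomplete Beta function and ${}_1F_1$.*

The proof uses three lemmas, which will also serve for the special cases.

### 2.1 Counting Derivatives

Following Kolchin [11], say that an analytic function has *type at most $k$* if its derivatives of orders $0,\dots,N$ generate a field of transcendence degree $O(N^k)$ over $\mathbb C$.

**Lemma 2.2.**

1. *Algebraic functions have type $0$, and analytic functions of $k$ variables have type at most $k$.*
2. *A composition of functions of type at most $k$ has type at most $k$.*
3. *A function of $d$ variables has type at most $d-1$ if and only if it satisfies a nonzero algebraic partial differential equation. It then satisfies one with constant coefficients.*

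*Proof.* Part 1 is immediate. For part 2, the derivatives of $\Phi(h_1,\dots,h_l)$ up to order $N$ are polynomials in the derivatives of the $h_j$ and the functions $(\partial^\nu\Phi)(h_1,\dots,h_l)$, all of order at most $N$. Substitution preserves every algebraic relation among the $\partial^\nu\Phi$, so it cannot raise their transcendence degree.

For part 3, there are $\binom{N+d}{d}$ derivatives up to order $N$, so type at most $d-1$ forces a relation over $\mathbb C$. Conversely, order the derivatives of $h$ by total order and then lexicographically. Choose a relation whose highest derivative $\partial^\nu h$ is least, and then whose degree in $\partial^\nu h$ is least. Its partial derivative with respect to $\partial^\nu h$ does not vanish on $h$. Differentiating the relation therefore expresses each $\partial^{\nu+\mu}h$, $\mu\neq0$, rationally in the variables and earlier derivatives. Only $O(N^{d-1})$ derivatives up to order $N$ remain. ∎

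The incomplete Beta function and ${}_1F_1$ are functions of three variables that satisfy linear differential equations with polynomial coefficients. They thus have type at most $2$.

On an irreducible algebraic surface, we differentiate with respect to any two affine functions that are local coordinates at a generic point. By parts 1 and 2 the type does not depend on this choice. The smooth locus is connected, so a meromorphic function has the same type near all generic points.

### 2.2 The Gini Index at Complex Parameters

Suppose first that $\beta>s$. Let $m=B(\alpha+s,\beta-s)/B(\alpha,\beta)$ be the mean for $q=1$, and let $g$ be the Gini index. For $q=1$, $K$ is the expected minimum of two independent draws. Together with Eq. (4), this gives
$$K=m(1-g)=2m(1-\rho),\qquad \rho=\Pr(W<W'), \tag{5}$$
where $W\sim\mathrm{Beta}(\alpha,\beta)$ and $W'\sim\mathrm{Beta}(\alpha+s,\beta-s)$ are independent.

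For Beta variables with general parameters $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$, put
$$T=\frac{B(\alpha_1+\alpha_2,\beta_1+\beta_2)}{B(\alpha_1,\beta_1)B(\alpha_2,\beta_2)}.$$
Raising $\alpha_1$, $\beta_1$, $\alpha_2$ or $\beta_2$ by one changes $\rho$ by $-T/\alpha_1$, $T/\beta_1$, $T/\alpha_2$ or $-T/\beta_2$ respectively. This follows by taking expectations in the recurrences of the incomplete Beta function ([3], §8.17(iv); see also [2]). In our case $\alpha_1+\beta_1=\alpha_2+\beta_2$, so raising $\alpha_1$ multiplies $T$ by $(\alpha_1+\alpha_2)/(2\alpha_1)$, and likewise for $\beta_1$. Hence
$$g(\alpha+1,\beta,s)=g-\frac{sT}{\alpha(\alpha+s)},\qquad g(\alpha,\beta+1,s)=g-\frac{sT}{\beta(\beta-s)}. \tag{6}$$

These equations become symmetric in the coordinates $\theta=(a,b,\sigma)$, where
$$\sigma=s/2,\qquad a=\alpha+\sigma,\qquad b=\beta-\sigma,\qquad c=a+b.$$
Suppressing $\sigma$ from the notation, define
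$$t^+(x)=\frac{\Gamma(x)\Gamma(x+\frac12)}{\Gamma(x-\sigma)\Gamma(x+\sigma)},\qquad t^-(x)=\frac{\Gamma(1-x-\sigma)\Gamma(1-x+\sigma)}{\Gamma(1-x)\Gamma(\frac12-x)},$$
$$r^+(x)=\frac{\Gamma(x)}{\Gamma(x+\frac12)},\qquad r^-(x)=\frac{\Gamma(\frac12-x)}{\Gamma(1-x)},\qquad f^\pm(x)=\frac{\sigma\,t^\pm(x)}{\sqrt\pi\,(x^2-\sigma^2)},$$
$$u(x)=\frac{\cos2\pi\sigma-\cos2\pi x}{\sin2\pi x}=\frac{2\sin\pi(x-\sigma)\sin\pi(x+\sigma)}{\sin 2\pi x},\qquad v(x)=\frac{\sin2\pi\sigma}{\sin2\pi x}.$$
Euler's reflection formula gives
$$t^+=u\,t^-,\qquad f^+=u\,f^-,\qquad r^+(x)=\cot(\pi x)\,r^-(x). \tag{7}$$
By Stirling's formula, $t^\pm(x)\sim(\pm x)^{1/2}$ and $r^\pm(x)\sim(\pm x)^{-1/2}$ as $|x|\to\infty$ with $\pm\operatorname{Re}x\ge0$.

Let $\mathbb N_0=\{0,1,\dots\}$, $D_+=-\frac12\mathbb N_0$ and $D_-=\frac12\mathbb N_0+\{0,\sigma,-\sigma\}$. Put $d_\pm(x)=\min(1,\operatorname{dist}(x,D_\pm))$. For bounded $\sigma$ and all $x$,
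$$\frac{|t^\pm(x)|}{(1+|x|)^{1/2}}+(1+|x|)^{1/2}|r^\pm(x)|+(1+|x|)^{3/2}|f^\pm(x)|\le \frac{C}{d_\pm(x)^{2}}. \tag{8}$$
For bounded $x$ this follows from the location of the poles. For large $x$ it follows from Stirling's formula in one half-plane and from Eq. (7) in the other. In particular the series
$$\gamma^+(x)=\sum_{k\ge0}f^+(x+k),\qquad \gamma^-(x)=-\sum_{k\ge1}f^-(x-k)$$
define meromorphic functions.

Dougall's formula ([3], Eq. (15.4.25)) says that, for $\operatorname{Re}(y_1+y_2-x_1-x_2)>1$,
$$\sum_{k\in\mathbb Z}\frac{\Gamma(x_1+k)\Gamma(x_2+k)}{\Gamma(y_1+k)\Gamma(y_2+k)}=\frac{\pi^2\,\Gamma(y_1+y_2-x_1-x_2-1)}{\sin\pi x_1\,\sin\pi x_2\,\prod_{i,j}\Gamma(y_i-x_j)}.$$
Taking $(x_1,x_2)=(x,x+\frac12)$ and $y_{1,2}=x+1\pm\sigma$ gives $\sum_{k\in\mathbb Z}f^+(x+k)=v(x)$. That is,
$$\gamma^+=v+u\,\gamma^-. \tag{9}$$

**Lemma 2.3.** *The function $g$ extends meromorphically to $\mathbb C^3$ and is symmetric in $a$ and $b$. Put $g_{+++}=g$ and define three more functions by*
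$$g_{+++}=v(b)+u(b)\,g_{+-+},\qquad g_{+-+}=\cot(\pi c)\,g_{+--},\qquad g_{+--}=v(a)+u(a)\,g_{---}. \tag{10}$$
*Then*
$$g_{+\pm+}=\gamma^\pm(b)+t^\pm(b)\sum_{k\ge0}f^+(a+k)\,r^+(c+k), \tag{11}$$
$$g_{\pm--}=\gamma^\pm(a)-t^\pm(a)\sum_{k\ge1}f^-(b-k)\,r^-(c-k). \tag{12}$$

*Proof.* By the duplication formula, Eq. (6) reads
$$g(a,b)-g(a+1,b)=f^+(a)t^+(b)r^+(c),\qquad g(a,b)-g(a,b+1)=t^+(a)f^+(b)r^+(c).$$
Fix real $a,b>\sigma>0$. The sequence $g(a+k,b)$ decreases to a limit $\ell(b)\geq0$. Since $t^+(a+k)r^+(c+k)\to1$, the second recurrence gives $\ell(b)-\ell(b+1)=f^+(b)$.

The Gini index is at most the coefficient of variation, whose square is
$$\frac{\Gamma(\alpha)\Gamma(\alpha+2s)\,\Gamma(\beta)\Gamma(\beta-2s)}{\Gamma(\alpha+s)^2\,\Gamma(\beta-s)^2}-1.$$
This tends to $0$ as $\alpha,\beta\to\infty$, so $\ell(b+k)\le g(a+k,b+k)\to0$. Thus $\ell=\gamma^+$, and summing the first recurrence gives Eq. (11) with the upper sign. That formula provides the continuation. The same argument with $a$ and $b$ exchanged proves the symmetry. The lower sign follows from Eqs. (7) and (9).

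Now fix a generic complex point. By Eqs. (7), (10) and (11),
$$g_{+--}(a,b-n)=\tan(\pi c)\,\gamma^-(b-n)+\sum_{k\ge0}f^+(a+k)\,t^-(b-n)\,r^-(c-n+k).$$
As $n\to\infty$, the first term tends to $0$ and the $k$th summand tends to $f^+(a+k)$. By Eq. (8), that summand is
$$O\big((1+k)^{-3/2}\,n^{1/2}\,(1+|n-k|)^{-1/2}\big).$$
The terms with $k>n/2$ therefore total $O(n^{-1/2})$, and dominated convergence applies to the rest. Hence $g_{+--}(a,b-n)\to\gamma^+(a)$.

The coefficients in Eq. (10) are periodic, so the second recurrence becomes
$$g_{+--}(a,b)-g_{+--}(a,b+1)=t^+(a)f^-(b)r^-(c).$$
Summing it gives Eq. (12) with the upper sign. The lower sign again follows from Eqs. (7) and (9). ∎

By analytic continuation, $K=m(1-g)$ extends $K$ meromorphically from $\Omega$ to $\mathbb C^3$. We define $g_{-++}$ and $g_{-+-}$ by exchanging $a$ and $b$ in $g_{+-+}$ and $g_{+--}$, so that
$$g=v(a)+u(a)\,g_{-++},\qquad g_{-++}=\cot(\pi c)\,g_{-+-}. \tag{13}$$
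For $k\in\mathbb N_0$ we have $d_\pm(x\pm k)\ge d_\pm(x)$. It follows from Eq. (8) that, for bounded $\sigma$, each of the six functions satisfies
$$|g_{\varepsilon_1\varepsilon_2\varepsilon_3}|\le \frac{C\,(1+|a|+|b|)^{1/2}}{\big(d_{\varepsilon_1}(a)\,d_{\varepsilon_2}(b)\,d_{\varepsilon_3}(c)\big)^{2}} \tag{14}$$
and is holomorphic where the denominator is nonzero. The three signs thus record on which side the poles in $a$, $b$ and $c$ lie.

### 2.3 A Criterion for Algebraic Independence

For small $\delta>0$ and large $R$, consider the regions in $|z|\ge R$ given by
$$\Sigma_+:\ -2\delta\le\arg z\le\pi-\delta,\qquad \Sigma_-:\ \delta\le\arg z\le\pi+2\delta,\qquad \Sigma=\Sigma_+\cup\Sigma_-.$$
Call a function *subexponential* if it is $O(e^{\epsilon|z|})$ for every $\epsilon>0$. We will use the following form of Carlson's theorem.

**(C)** *A subexponential holomorphic function on $\Sigma_+$ or $\Sigma_-$ that decays exponentially along the positive imaginary axis is zero.*

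Indeed, its Phragmén-Lindelöf indicator is nonpositive and is negative at $\pi/2$. By trigonometric convexity it is negative at all interior angles. Since the opening exceeds $\pi$, the function decays exponentially on a closed half-plane and therefore vanishes ([18], §§5.7–5.8).

Let $X$ be $\mathbb C^3$ or an irreducible algebraic surface in it. Let
$$\theta(z)=(z,\,b(z),\,\sigma_0),\qquad b(z)=\kappa z+o(z),$$
be a branch of an algebraic curve in $X$, holomorphic on $\Sigma$. We assume that a fixed subset of $a,b,\sigma$ forms local coordinates on $X$ at all its points.

Put $\mathbf e=(1,\kappa,0)$ and $(\lambda_a,\lambda_b,\lambda_c)=(1,\kappa,1+\kappa)$. Call $x\in\{a,b,c\}$ *active* if $\lambda_x$ is real and nonzero. Let $\mathcal T$ be the $\mathbb C$-algebra generated by $e^{\pm2\pi i\sigma}$ and, for active $x$, by
$$e^{\pm2\pi ix},\qquad \frac1{\sin2\pi x},\qquad \frac1{\cos2\pi\sigma-\cos2\pi x}.$$
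It is closed under differentiation. For $U\in\mathcal T$ write $U_\tau(\theta)=U(\theta+\tau\mathbf e)$. At a given $\theta$, the denominators above vanish only for a discrete set of $\tau\in\mathbb C$, which we always omit.

**Lemma 2.4.** *Let $G,G^*$ be meromorphic on $X$ with $G=UG^*+V$, where $U,1/U,V\in\mathcal T$. Suppose that the following hold for some $\theta_0=\theta(z_0)$ with $z_0\in\Sigma_+$.*

- **(H1)** *$G$ is holomorphic at $\theta(z)$ for $z\in\Sigma_+$, and $G^*$ for $z\in\Sigma_-$. There they and each of their derivatives grow at most polynomially in $z$.*
- **(H2)** *$U-1$, $V$ and each of their derivatives decay exponentially at $\theta(z)$ along the positive imaginary axis.*
- **(H3)** *$V_\tau(\theta_0)/(1-U_\tau(\theta_0))$ is a nonconstant meromorphic function of $\tau$.*
- **(H4)** *No nonzero tangent vector to $X$ at $\theta_0$ annihilates every $U_\tau$.*

*Then $G$ satisfies no nonzero algebraic partial differential equation on $X$.*

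*Proof.* Suppose otherwise. By Lemma 2.2, $P_0(JG)=0$ for a nonzero polynomial $P_0$ with constant coefficients, where $JG$ is the vector of derivatives of orders $0,\dots,N$ for some $N\ge1$. Let $\mathcal R$ be the ring of subexponential holomorphic functions on $\Sigma$, and let
$$\mathcal I=\{P\in\mathcal R[Y]:\ P(z,JG(\theta(z)))=0\text{ on }\Sigma_+\}.$$

*Step 1: relations pass to $G^*$.* Let $P\in\mathcal I$. By (H1) and (H2), $JG-JG^*$ decays exponentially along the imaginary axis, and so does $P(z,JG^*)$. By (C), $P(z,JG^*)=0$ on $\Sigma_-$.

*Step 2: the exponentials separate.* Let $A_\tau(z)$ be the invertible affine map on jets at $\theta(z)$ that sends $Jh$ to $J\big((h-V_\tau)/U_\tau\big)$. Its coefficients are polynomials in two kinds of quantity. The first are derivatives of $a,b,\sigma$ along $X$, which are algebraic in $z$ and lie in $\mathcal R$. The second are values of elements of $\mathcal T$ at $\theta(z)+\tau\mathbf e$. For active $x$, the value of $e^{\pm2\pi ix}$ at that point is $e^{\pm2\pi i\lambda_x(z+\tau)}$ times an element of $\mathcal R$ independent of $\tau$. So there is a product $\Delta$ of the denominators in $\mathcal T$ such that
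$$\Delta(\theta(z)+\tau\mathbf e)\,P\big(z,A_\tau(z)Y\big)=\sum_\omega e^{2\pi i\omega(z+\tau)}P_\omega(z,Y), \tag{15}$$
with finitely many real $\omega$ and with $P_\omega\in\mathcal R[Y]$ independent of $\tau$.

Set $\tau=0$ and $Y=JG$. By Step 1, the left side vanishes on the imaginary axis. For the least $\omega$, the function $P_\omega(z,JG)$ then decays exponentially there, so it vanishes on $\Sigma_+$ by (C). By induction every $P_\omega$ lies in $\mathcal I$.

*Step 3: the symmetries include all translations.* Identify jets at $\theta_0$ with the algebra $\mathcal J=\mathcal O_{X,\theta_0}/\mathfrak m^{N+1}$, where $\mathfrak m$ is the maximal ideal. Let
$$Z=\{Y\in\mathcal J:\ P(z_0,Y)=0\text{ for all }P\in\mathcal I\}.$$
This algebraic set contains $JG(\theta_0)$, and $Z\ne\mathcal J$ because $P_0\in\mathcal I$. By Eq. (15), $A_\tau(z_0)$ maps $Z$ into $Z$. It maps $Z$ onto $Z$, since descending chains of algebraic sets stabilize. So the inverse maps $\phi_\tau(Y)=U_\tau Y+V_\tau$ also preserve $Z$.

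Let $M=\{Y:\ Z+Y\subset Z\}$. This set is Zariski closed and closed under addition, so it is a linear subspace. Conjugating translations by $\phi_\tau$ shows that $U_\tau M\subset M$. By (H4), the $U_\tau$ generate the algebra $\mathcal J$, so $M$ is an ideal.

Finally, $\phi_\tau\phi_{\tau'}(\phi_{\tau'}\phi_\tau)^{-1}$ is translation by
$$(U_\tau-1)V_{\tau'}-(U_{\tau'}-1)V_\tau .$$
By (H3) we can choose $\tau,\tau'$ so that this element of $M$ is nonzero at $\theta_0$. It is then a unit. Hence $M=\mathcal J$ and $Z=\mathcal J$, a contradiction. ∎

Condition (H1) will always come from Eq. (14). Suppose the three distances in that equation are at least $|z|^{-n}$ along the curve in one of the regions. Cauchy's estimate on polydiscs of radius $|z|^{-n}/8$ then bounds every derivative there by a power of $|z|$. For active $x$, the required lower bound holds

- on $\Sigma_+$ if the subscript for $x$ is the sign of $\lambda_x$;
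- on $\Sigma_-$ if it is the opposite sign.

We call this the *sign rule*. Condition (H2) will come from Cauchy's estimate and the exponentially fast limits
$$u(x)\to\pm i,\qquad \cot\pi x\to\mp i,\qquad v(x)\to0\qquad(\operatorname{Im}x\to\pm\infty). \tag{16}$$

### 2.4 Proof of Proposition 2.1

Take $X=\mathbb C^3$ and $\theta(z)=(z,\kappa z,\sigma_0)$, with $\kappa\in(0,1)$ irrational and $2\sigma_0\notin\mathbb Z$. Put $G=g$ and $G^*=ig_{---}$. By Eq. (10), $U=-i\,u(a)u(b)\cot\pi c$ and
$$V=v(b)+u(b)v(a)\cot\pi c=\frac{\sin2\pi\sigma\,\big[\cos2\pi\sigma\cos\pi c-\cos\pi(a-b)\cos2\pi c\big]}{\sin2\pi a\,\sin2\pi b\,\sin\pi c}. \tag{17}$$
The sign rule gives (H1), and Eq. (16) gives (H2).

As $\operatorname{Im}\tau\to-\infty$ we have $U_\tau\to-1$ and $V_\tau\to0$. So (H3) holds unless $V_\tau(\theta_0)$ is identically zero. It is not, because the second term in the bracket of Eq. (17) grows faster than the first.

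For (H4), let $\xi=(\xi_a,\xi_b,\xi_\sigma)$ be a tangent vector at $\theta_0$, and write $x'=x+\lambda_x\tau$. The derivative of $\log U_\tau$ along $\xi$ is $L_a+L_b+L_c$, where for $x=a,b$
$$\begin{aligned}L_x&=\pi(\xi_x-\xi_\sigma)\cot\pi(x'-\sigma)+\pi(\xi_x+\xi_\sigma)\cot\pi(x'+\sigma)-2\pi\xi_x\cot2\pi x',\\ L_c&=-2\pi(\xi_a+\xi_b)/\sin2\pi c'.\end{aligned} \tag{18}$$
As functions of $\tau$, these have pairwise incommensurable periods $1$, $1/\kappa$ and $1/(1+\kappa)$. Any two therefore share only finitely many poles. If their sum is zero, all residues of $L_a$ and $L_b$ must vanish. Since $2\sigma_0\notin\mathbb Z$, the three terms of $L_x$ have disjoint sets of poles, and so $\xi=0$.

By Lemmas 2.4 and 2.2, $g$ does not have type at most $2$. Since $m$ has type at most $1$, neither does $K$, and the first assertion follows from Lemma 2.2. Every composition listed in the proposition has type at most $2$, which excludes $K$ and $g$. Such a composition for the score would give one for $K$, by fixing $q$ and $y$ in Eq. (3) or in $qK-y$. ∎

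In the next section we apply the same lemma along curves that lie in a given surface.

## 3. The CRPS of the Special Cases with One Algebraic Constraint

A polynomial constraint on $\alpha,\beta,p$ is also one on $\alpha,\beta,s$, and it defines an algebraic surface. An analytic formula valid on a real two-dimensional piece of a surface remains valid at nearby complex points. We may therefore work in $\mathbb C^3$. Let $\psi$ denote the digamma function.

**Proposition 3.1.** *Let $S\subset\mathbb C^3$ be an irreducible algebraic surface that meets $\Omega$. The following are equivalent.*

- **(a)** *For some positive integer $n$, $S$ is one of the planes*
$$\alpha=n,\qquad \beta=n,\qquad s=n,\qquad \alpha+s=n,\qquad \beta-s=n,\qquad \alpha+\beta=n/2.$$
- **(b)** *$K|_S$ is a rational function of $\alpha,\beta,s$ and of values of $\Gamma$ and $\psi$ at affine functions of them.*
- **(c)** *On some nonempty open subset of $S$, $K$ is a composition of algebraic functions and analytic functions of one variable.*
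- **(d)** *$K|_S$ satisfies a nonzero algebraic partial differential equation on $S$.*

*If $S$ meets the part of $\Omega$ where the mean is finite, the same holds with the Gini index in place of $K$.*

Clearly (b) implies (c), and (c) implies (d) by Lemma 2.2. The last assertion follows from the equivalence and Eq. (5). Section 3.1 shows that (a) implies (b). Sections 3.2–3.4 show that (d) implies (a).

### 3.1 The CRPS on the Six Families of Planes

We begin with the cases that have closed forms. The following formulas give the score through Eqs. (3) and (5). They are identities of meromorphic functions on each plane, so they also apply when the mean is infinite.

**Lemma 3.2.** *With all sums over $0\le j<n$, and $(x)_j$ the rising factorial,*
$$\begin{aligned}
\alpha=n:&\quad 1-\rho=\sum\frac{(\beta)_j}{j!}\,\frac{B(\alpha+s+j,\,2\beta-s)}{B(\alpha+s,\,\beta-s)},\\
\beta=n:&\quad \rho=\sum\frac{(\alpha)_j}{j!}\,\frac{B(2\alpha+s,\,\beta-s+j)}{B(\alpha+s,\,\beta-s)},\\
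\alpha+s=n:&\quad \rho=\sum\frac{(\beta-s)_j}{j!}\,\frac{B(\alpha+j,\,2\beta-s)}{B(\alpha,\beta)},\\
\beta-s=n:&\quad 1-\rho=\sum\frac{(\alpha+s)_j}{j!}\,\frac{B(2\alpha+s,\,\beta+j)}{B(\alpha,\beta)},\\
s=n:&\quad \rho=\frac12+\sum\frac{B(2\alpha+j,\,2\beta-j-1)}{(\alpha+j)B(\alpha+j,\,\beta-j)B(\alpha,\beta)},\\
\alpha+\beta=\tfrac12:&\quad g=\frac{\sin\pi s}{\sin\pi(2\alpha+s)},\\
\alpha+\beta=1:&\quad 1-\rho=\frac{\sin\pi(\alpha+s)\,\sin\pi\beta}{\pi\sin\pi(\alpha+s-\beta)}\,\big(\psi(\alpha+s)-\psi(\beta)\big).
\end{aligned}$$
*The planes $\alpha+\beta=n/2$ with $n\ge3$ follow from the last two by finitely many uses of Eq. (6).*

*Proof.* Each plane meets the region of finite mean in an open piece, so it suffices to work there. Let $I_x$ be the regularized incomplete Beta function. Then
$$\rho=\mathbb E\,I_{W'}(\alpha,\beta)=1-\mathbb E\,I_W(\alpha+s,\beta-s).$$
The first four formulas follow from
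$$1-I_x(n,\mu)=I_{1-x}(\mu,n)=(1-x)^\mu\sum\frac{(\mu)_j}{j!}x^j.$$
For the fifth, start from $\rho=1/2$ at $s=0$ and apply $n$ times the identity
$$I_x(\mu,\nu)-I_x(\mu+1,\nu-1)=\frac{x^\mu(1-x)^{\nu-1}}{\mu B(\mu,\nu)}.$$

At generic points of $c=1/2$, Eq. (12) shows that $g_{+--}$ is holomorphic. By Eq. (10), $g_{+-+}=0$ there, so $g=v(b)=v(a)$. This is the sixth formula.

When $\alpha+\beta=1$, the variables $\operatorname{logit}W'$ and $-\operatorname{logit}W$ have densities $\pi^{-1}\sin(\pi\mu)\,e^{\mu x}/(1+e^x)$, with $\mu=\alpha+s$ and $\mu=\beta$ respectively. We convolve them using
$$\int_0^\infty\frac{t^\nu\,dt}{(1+t)(t+e^x)}=\frac{\pi(e^{\nu x}-1)}{(e^x-1)\sin\pi\nu},\qquad |\nu|<1.$$
Their sum has density
$$\frac{\sin\pi(\alpha+s)\,\sin\pi\beta}{\pi\sin\pi(\alpha+s-\beta)}\cdot\frac{e^{(\alpha+s)x}-e^{\beta x}}{e^x-1}.$$
The integral of the last factor over $x<0$ is $\psi(\alpha+s)-\psi(\beta)$. ∎

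The sines can be written with Gamma functions, so (a) implies (b).

### 3.2 The CRPS When $p$ Is Fixed

Let $S$ be the plane $\sigma=\sigma_0$ with $2\sigma_0\notin\mathbb Z$. It contains the line used in Section 2.4. The verification of (H1)–(H4) there applies unchanged with $X=S$ and coordinates $a,b$. Hence neither $g|_S$ nor $K|_S$ has type at most $1$, and (d) fails.

### 3.3 The CRPS on a General Surface

Now suppose that $\sigma$ is not constant on $S$, and that $S$ is not one of the planes
$$a\pm\sigma\in\mathbb Z,\qquad b\pm\sigma\in\mathbb Z,\qquad 2c\in\mathbb Z,\qquad a\in D_+,\qquad b\in D_+. \tag{19}$$
Then $m$ and $g$ restrict to meromorphic functions on $S$, with $m\not\equiv0$. To show that (d) fails, it suffices to show that $g|_S$ does not have type at most $1$. For this we will not use that $S$ meets $\Omega$. We may therefore exchange $a$ and $b$, or replace $S$ by its complex conjugate.

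**Choice of the curve.** Let $Q(a,b,\sigma)$ be the irreducible polynomial of $S$. The locus $Q_a=Q_b=0$ in $S$ and the intersections of $S$ with the planes (19) are countably many algebraic sets of dimension at most one. Choose a *nonreal* $\sigma_0$ such that $S\cap\{\sigma=\sigma_0\}$ is a nonempty curve with no component in any of them.

Take a branch of this curve at infinity. After exchanging $a$ and $b$ if necessary, it has a convergent Puiseux expansion
$$\theta(z)=(z,b(z),\sigma_0),\qquad b(z)=\kappa z+o(z),\qquad |\kappa|\le1.$$
Along it $Q_a+b'Q_b=0$, so $Q_b\ne0$ for large $z$. Thus $a,\sigma$ are local coordinates on $S$ along the branch.

We next arrange that every inactive $x$ satisfies $d_+(x)\ge|z|^{-n}$ on all of $\Sigma$, for some $n$. There are three possibilities.

- If $\kappa$ is not real, conjugate so that $\operatorname{Im}\kappa<0$. On the imaginary axis, the arguments of $b$ and $c$ then have limits in $(-\pi/2,\pi/2)$. For small $\delta$, both stay away from the negative axis on $\Sigma$.
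- If $x$ is bounded, it is either a constant outside $D_+$ or approaches its limit like a negative power of $z$. The bound follows.
- Otherwise $x\sim Cz^h$ with $h\in(0,1)$ rational. Continuation around infinity multiplies $C$ by the root of unity $e^{2\pi ih}\ne1$. So we can choose the branch for which $\arg x$ has a limit in $[-\pi/2,\pi/2]$ on the imaginary axis. Then $|\arg x|\le\pi/2+h(\pi/2+2\delta)+o(1)$ on $\Sigma$, which stays below $\pi$ for small $\delta$.

Finally, choose a large $z_0\in\Sigma_+$ such that $\theta_0$ lies on none of the planes (19).

**Conditions (H1) and (H2).** Eqs. (10) and (13) give $G=UG^*+V$ in each row of the following table.

| Case | $\kappa$ | $G$ | $G^*$ | $U$ | $V$ |
|---|---|---|---|---|---|
| 1 | $0<\kappa\le1$ | $g_{+++}$ | $ig_{---}$ | $-iu(a)u(b)\cot\pi c$ | Eq. (17) |
| 2 | $-1<\kappa<0$ | $g_{+-+}$ | $ig_{-+-}$ | $-iu(a)\cot(\pi c)/u(b)$ | $(v(a)-v(b))/u(b)$ |
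| 3 | not real | $g_{+++}$ | $ig_{-++}$ | $-iu(a)$ | $v(a)$ |
| 4 | $0$ | $g_{+++}$ | $g_{-+-}$ | $u(a)\cot\pi c$ | $v(a)$ |
| 5 | $-1$ | $g_{+-+}$ | $-g_{-++}$ | $-u(a)/u(b)$ | $(v(a)-v(b))/u(b)$ |

In every row $U,1/U,V\in\mathcal T$. The subscripts obey the sign rule for active variables and are $+$ for inactive ones, which gives (H1). Eq. (16) gives (H2). By Eq. (10), $G|_S$ has type at most $1$ if $g|_S$ does.

**Condition (H3).** In Cases 1–3, $U_\tau\to-1$ and $V_\tau\to0$ as $\operatorname{Im}\tau\to-\infty$. So we only need $V_\tau(\theta_0)\not\equiv0$.

In Case 1 with $\kappa<1$, this was shown in Section 2.4. If $\kappa=1$, the bracket in Eq. (17) is a linear combination of $\cos\pi c'$ and $\cos2\pi c'$ whose first coefficient, $\cos2\pi\sigma_0$, is nonzero. In Case 2, $v(a')$ and $v(b')$ decay at different rates. Case 3 is clear.

In Case 4, $b$ does not move with $\tau$, and the addition formulas give
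$$\frac{1-U}{V}=\frac{\sin2\pi b+(\cos2\pi b-\cos2\pi\sigma)\cot\pi c}{\sin2\pi\sigma}. \tag{20}$$
This depends on $\tau$ because $b\pm\sigma\notin\mathbb Z$ at $\theta_0$.

In Case 5, $c$ does not move with $\tau$, and
$$\frac{1-U}{V}=\frac{\tan\pi c}{\sin2\pi\sigma}\cdot\frac{\cos\pi c-\cos2\pi\sigma\cos\pi(a-b)}{\sin\pi(a-b)}. \tag{21}$$
Since $2c\notin\mathbb Z$ at $\theta_0$, this is a nonzero odd function of $a-b$. It is therefore nonconstant.

**Condition (H4).** In the notation of Eq. (18), the derivative $L$ of $\log U_\tau$ along a tangent vector $\xi$ is, in the five cases,
$$L_a+L_b+L_c,\qquad L_a-L_b+L_c,\qquad L_a,\qquad L_a+L_c,\qquad L_a-L_b.$$
Suppose $L\equiv0$. Since $a,\sigma$ are local coordinates, we must show that $\xi_a=\xi_\sigma=0$.

Put $\eta=\operatorname{Im}\sigma_0\ne0$. On each horizontal line in the $\tau$-plane, take the mean of the residues per unit length. For $L_c$ every such mean is zero, because its residues alternate in sign. For active $x\in\{a,b\}$, put $h_x=-\operatorname{Im}x/\lambda_x$. The function $\operatorname{sgn}(\lambda_x)L_x$ has means
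$$\xi_x-\xi_\sigma,\quad -2\xi_x,\quad \xi_x+\xi_\sigma\qquad\text{at heights}\qquad h_x+\frac{\eta}{\lambda_x},\quad h_x,\quad h_x-\frac{\eta}{\lambda_x}.$$
In Cases 3 and 4, the three means for $x=a$ must vanish, so $\xi_a=\xi_\sigma=0$.

In Cases 1 and 2, regard the means as point masses on the axis of heights. The six masses add up to the zero measure. Its first moment is $-2\eta\,\xi_\sigma(1+1/\kappa)$, so $\xi_\sigma=0$. Tangency to $S$ then gives $\xi_b=\xi_a\,db/dz$ at $z_0$. The second moment is now
$$2\eta^2\left(\xi_a+\frac{\xi_b}{\kappa^2}\right)=2\eta^2\,\xi_a\left(1+\frac{1}{\kappa^2}\frac{db}{dz}(z_0)\right).$$
The last factor tends to $1+1/\kappa\neq0$ as $z_0\to\infty$. Hence $\xi_a=0$ for large $z_0$.

In Case 5, $L_a$ has residue $-\xi_a$ at each point of $-a+\frac12\mathbb Z$. On that horizontal line, the poles of $L_b$ lie either in a single progression of step $1$ or in $b+\frac12\mathbb Z$. The latter set is disjoint from $-a+\frac12\mathbb Z$, because $2c\notin\mathbb Z$. In both situations some point of $-a+\frac12\mathbb Z$ is not a pole of $L_b$, so $\xi_a=0$. By symmetry $\xi_b=0$. What remains is
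$$L=-2\pi\xi_\sigma\sin2\pi\sigma\left(\frac1{\cos2\pi\sigma-\cos2\pi(a+\tau)}-\frac1{\cos2\pi\sigma-\cos2\pi(b-\tau)}\right).$$
Since $c\notin\mathbb Z$, this forces $\xi_\sigma=0$.

Lemma 2.4 now shows that (d) fails in all five cases.

### 3.4 The CRPS When $1/p-\beta$ Is a Nonnegative Integer

The planes (19) that meet $\Omega$ all appear in (a), except for $b=\sigma-n$ with $n\in\mathbb N_0$. Let $S$ be one of these. The function $m$ has a simple pole along $S$, while $K$ is holomorphic near $\Omega$. Hence $g=1$ on $S$, and
$$K|_S=\frac{(-1)^{n+1}\,\Gamma(a+\sigma)}{n!\,\Gamma(a-\sigma)\Gamma(2\sigma-n)}\;\partial_bg\big|_S.$$
It suffices to show that $\partial_bg|_S$ does not have type at most $1$.

Take the curve $(z,\sigma_0-n,\sigma_0)$ with $\sigma_0$ not real. The relation of Case 4 is $g=Ug_{-+-}+v(a)$, with $U=u(a)\cot\pi c$. By Eq. (20), $1-U=v(a)$ on $S$, so $g_{-+-}=1$ there. Differentiating the relation in $b$ gives, on $S$,
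$$\partial_bg=U\,\partial_bg_{-+-}+V,\qquad V=\partial_bU=-\frac{\pi u(a)}{\sin^2\pi c}.$$
Conditions (H1) and (H2) hold as before. So does (H4), whose proof in Case 4 used only $\eta\ne0$. On $S$ we also have
$$\frac{V}{1-U}=-\frac{2\pi}{\sin2\pi\sigma}\cdot\frac{\sin\pi(a-\sigma)}{\sin\pi(a+\sigma)},$$
which is nonconstant in $a$. This is (H3), and Lemma 2.4 shows that (d) fails. The proof of Proposition 3.1 is complete. ∎

**Corollary 3.3.** *The term $K$ is not a composition of algebraic functions and analytic functions of one variable in any of the following special cases: $p=2$; the log-symmetric case $\alpha=\beta$; and any fixed tail index $\beta p>1/2$.*

*Proof.* Each is a plane in $(\alpha,\beta,s)$ that meets $\Omega$ and is not listed in (a). ∎

## 4. Numerical Validation

The proofs use no numerical input, but the explicit formulas can be compared with published values. Table 1 gives exact scores obtained from Eq. (3) and Lemma 3.2 with $q=1$. They agree to all six decimals with the analytical values in Table 1 of [12].

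| $\alpha$ | $\beta$ | $p$ | $y$ | Plane used | Exact score | Value in [12] |
|---|---|---|---|---|---|---|
| 2 | 3 | 2 | 1 | $\alpha=2$ | $3/8-315\pi/4096$ | 0.133398 |
| 2 | 1 | 2 | 1 | $\beta=1$ | $3/2-11\pi/32$ | 0.420078 |
| 1/2 | 2 | 2 | 1 | $\alpha+s=1$ | $3/\sqrt2-1-15\pi/64$ | 0.385010 |
| 2 | 2 | 1 | 2 | $s=1$ | $26/45$ | 0.577778 |

*Table 1. Exact scores and published values.*

The half-Cauchy distribution, $\alpha=\beta=s=1/2$, gives a check with infinite mean. The digamma formula yields $K=4\log2/\pi$, which agrees with $(4/\pi^2)\int_0^\infty\operatorname{arccot}^2x\,dx$.

The plane $\alpha+\beta=1/2$ gives a check of Lemma 2.3. There the ${}_3F_2$ of [12] reduces to a ${}_2F_1(1)$. Gauss's theorem then gives $\rho=\sin\pi(\alpha+s)\cos\pi\alpha/\sin\pi(2\alpha+s)$, which agrees with the value of $g=2\rho-1$ that we derived from Eq. (10).

## 5. Conclusion

The CRPS of the full generalized Beta-prime family cannot be composed from algebraic functions, analytic functions of two variables, incomplete Beta functions and ${}_1F_1$. Under one irreducible algebraic constraint, the term $K$ either has a finite formula in $\Gamma$ and $\psi$ or satisfies no algebraic differential equation at all. The first alternative occurs on exactly six families of planes.

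Two questions remain open. Our counting argument does not exclude formulas that use a ${}_2F_1$ with three freely varying parameters. We have also not classified the Gamma function formulas that hold under two constraints, where new cases appear. For example, $g=4T/(2\alpha-1)$ on the line $\alpha=\beta$, $p=2$, which lies in none of our planes. To see this, note that by Eq. (6) both sides have the same increment under $(\alpha,\beta)\mapsto(\alpha+1,\beta+1)$, and both tend to zero.
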